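\documentclass[aps,prl,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ent}{\mathsf{S}}
\newcommand{\hb}{\mathsf{h}}
\newcommand{\Par}{\mathcal{P}}

\begin{document}

\title{A first-order transition in a finite-range Boolean spin glass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Boolean SK model is the mean-field spin glass whose spins take the values $0$ and $1$. We study a finite-range counterpart. Each site of $\mathbb{Z}^d$ carries a cell of $N$ Boolean spins, all couplings are independent centred Gaussians, and those between neighbouring cells have a variance reduced by a factor $\epsilon$. For $d\ge3$, $\epsilon$ small and $N$ large but fixed, we prove that the quenched statistical pressure is not differentiable in the external field at any sufficiently low temperature. At a negative field the density jumps from almost $0$ to almost $m_*>0.14$, and two Gibbs states coexist. For $d\le2$ the Aizenman--Wehr theorem forbids such a jump. The transition is created by the disorder, without which the spins are independent, and no symmetry relates the two phases. The main step is a positive lower bound on the surface tension of the dense phase, obtained without any knowledge of its ground states or correlations.
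\end{abstract}

\maketitle

Edwards and Anderson \cite{EA} introduced spin glasses as lattice systems with short-range couplings of random sign. The mean-field version of Sherrington and Kirkpatrick (SK) \cite{SK} was solved by Parisi \cite{Parisi}, and the solution was proved by Guerra \cite{Guerra} and Talagrand \cite{Talagrand}. Much less is known about which mean-field phenomena survive in finite dimension. Franz and Toninelli \cite{FT} recovered the mean-field free energy when the range of the interaction diverges, but such a limit does not give a singularity at any finite range. Recent work treats power-law interactions \cite{LR} and percolation properties of short-range models \cite{Pei}.

These works concern Ising spins. Albanese and Alessandrelli \cite{AA} studied the SK model with spins $0,1$, which they call the \textit{Boolean SK model}. Working mostly at zero field, they saw no transition of first or second order. At negative field the picture is different. Russo \cite{Russo} had predicted by replicas that the same mean-field model has a line of liquid--gas transitions, although its couplings have mean zero. The free energy at fixed density is given by a Parisi formula \cite{Pan05,JS}, and its phases were explored in \cite{Erba}.

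Our purpose is to show that this liquid--gas transition occurs at finite range. We know of no earlier proof of a first-order transition in a finite-range model whose only interactions are independent centred Gaussian couplings. Without disorder, mean-field transitions were carried over to finite range in \cite{LMP,BC}. With disorder, the closest results concern the random-field Ising model \cite{Imbrie,BK,DZ} and its relatives \cite{CZLZ}, in which a weak randomness perturbs known ground states that a symmetry exchanges. Our dense phase has neither a known ground state nor a symmetric partner.

\par\medskip
We first define the model and identify the two competing mean-field densities. We then state the finite-dimensional theorem and its converse, and explain the mechanism. Complete proofs are in the Supplementary Material.

\par\medskip
Let $\T=(\mathbb{Z}/L\mathbb{Z})^d$ and $n=L^d$. Each $x\in\T$ carries a \textit{cell} $\bm s_x\in\{0,1\}^N$. The Hamiltonian is
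\begin{equation}
\mathcal{H}(\bm s\,|\,\bm J,H)=-\sum_x U_x-\sum_{\langle xy\rangle}U_{xy}-H\sum_{x}\sum_{i=1}^N s_{x,i},
\label{eq:H}
\end{equation}
where $\langle xy\rangle$ runs over nearest-neighbour bonds,
\begin{equation}
U_x=\frac1{\sqrt{2N}}\sum_{i,j=1}^NJ^x_{ij}s_{x,i}s_{x,j},\qquad
U_{xy}=\sqrt{\frac\epsilon N}\sum_{i,j=1}^NJ^{xy}_{ij}s_{x,i}s_{y,j},
\end{equation}
and all the $J$'s are independent standard Gaussians. An isolated cell is the model of \cite{AA}, up to the unit of energy. The order parameters are the density of a cell and the overlap of two replicas,
\begin{equation}
m_x=\frac1N\sum_is_{x,i},\qquad q_x=\frac1N\sum_is^{(1)}_{x,i}s^{(2)}_{x,i}.
\end{equation}

With $Z=\sum_{\bm s}e^{-\beta\mathcal H}$, the quenched statistical pressure is
\begin{equation}
A(\beta,H)=\lim_{L\to\infty}\frac1{Nn}\E\log Z .
\end{equation}
The limit exists by the usual argument for finite-range interactions. We stress that $N$ and $\epsilon$ \textit{stay fixed} in it. The function $p=A/\beta$ is convex in $H$, and converges uniformly as $\beta\to\infty$. This limit defines $p$ at $\beta=\infty$. We write $\rho_-(H)\le\rho_+(H)$ for the left and right derivatives of $p$. A first-order transition is a field at which they differ.

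The densities of the two phases are set by the ground state of one cell,
\begin{equation}
e_N(m)=\frac1N\E\max_{m_x=m}U_x,\qquad e(m)=\lim_{N\to\infty}e_N\big(\lfloor Nm\rfloor/N\big).
\end{equation}

\begin{theorem}\label{th:mf}
The energy per occupied spin, $e(m)/m$, has a unique maximizer $m_*$ on $(0,1]$, and $0.14<m_*<1$.
\end{theorem}

Put $\psi=e(m_*)/m_*$. At zero temperature the Boolean SK model maximizes $e(m)+Hm$, so its density jumps from $0$ to $m_*$ at $H=-\psi$. An isolated cell of fixed size has no singularity at positive temperature. Our main result is that the lattice restores it.

\begin{theorem}\label{th:main}
Let $d\ge3$ and $0<\eta<m_*/4$. There is $\epsilon_0>0$ such that, for each $\epsilon\in(0,\epsilon_0]$, there are $N_0,\beta_0<\infty$ with the following property. For every $N\ge N_0$ and every $\beta\in[\beta_0,\infty]$ there is a field $H_c$ with
\begin{equation}
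\rho_-(H_c)\le\eta,\qquad|\rho_+(H_c)-m_*|\le\eta,\qquad
\big|H_c+\psi\sqrt{1+2d\epsilon}\,\big|\le\eta\epsilon .
\label{eq:main}
\end{equation}
If $\beta<\infty$, then for almost every $\bm J$ the model on $\mathbb{Z}^d$ has two Gibbs states at $(\beta,H_c)$ with mean densities $\rho_-(H_c)$ and $\rho_+(H_c)$.
\end{theorem}

The condition on the dimension is sharp. The following is a direct consequence of the theorem of Aizenman and Wehr \cite{AW}.

\begin{proposition}\label{pr:AW}
If $d\le2$, then $\rho_-(H)=\rho_+(H)$ for all $N$, $\epsilon$, $H$ and $0<\beta<\infty$.
\end{proposition}

The difficulty in Theorem \ref{th:main} is to show that an interface costs free energy. Let $F_B=\beta^{-1}\log Z_B$ be computed in a set $B$ of cells surrounded by empty cells. Let $p_L$ be the finite-volume version of $p$, and $\partial B$ the set of bonds leaving $B$. Take a field near $H_c$ at which most cells are dense, and fix the densities of the boundary cells of $B$ near $m_*$. We prove that
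\begin{equation}
\E F_B\le N|B|\,p_L-\sigma\epsilon N|\partial B|,\qquad\sigma=\psi m_*^2/8,
\label{eq:tension}
\end{equation}
for sets $B$ of \textit{every} shape and size. The volume term must be exact. Replacing $p_L$ by its mean-field value would leave an error proportional to $|B|$, which at fixed $N$ overwhelms the surface term.

To obtain \eqref{eq:tension} we fill the complement of $B$ with a piece cut out of an independent equilibrium system. The cut loses at most about $\epsilon Ne(m_*)$ per bond. Joining the two pieces by an interpolation in the style of Guerra and Toninelli \cite{GT} gains at least about the same amount. These two estimates cancel, and the Boolean nature of the spins breaks the tie. For $s,s'\in\{0,1\}$ and any probability measure,
\begin{equation}
\operatorname{Var}(ss')\le\operatorname{Cov}(ss',s)+\operatorname{Cov}(ss',s'),
\label{eq:bool}
\end{equation}
because $1-ss'\le(1-s)+(1-s')$. It follows that a spin is correlated with the \textit{sum} of its couplings across the cut. This correlation survives when its partners are replaced, and it yields a strict gain.

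It remains to show that the disorder cannot pay for the interfaces. We follow Ding and Zhuang \cite{DZ} in applying concentration to free energies indexed by sets, here the conditional expectations of \cite{AW}. We bound them by an entropic form of the coarse-graining of Fisher, Fr\"ohlich and Spencer \cite{FFS}. An induction on the size of contours, in the spirit of Pirogov--Sinai theory \cite{Zah}, then shows that a torus tuned to mean density $m_*/2$ is typically almost all dilute or almost all dense.

\section{Discussions}

Couplings of mean zero make Boolean spins attract one another. Two adjacent occupied regions can adapt to the couplings between them, while an empty region offers nothing to adapt to. Theorem \ref{th:main} and Proposition \ref{pr:AW} show that, for weakly coupled large cells at low temperature, this attraction produces a first-order transition exactly when $d\ge3$. The transition lies at negative field, so it is compatible with the zero-field observations of \cite{AA}.

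The proof needs $\epsilon$ small and then $N$ and $\beta$ large, and gives no numerical values for these thresholds. It does not cover the nearest-neighbour model with one spin per site. It also does not decide whether the dense phase breaks replica symmetry, since the surface bound is insensitive to that question. Extending \eqref{eq:tension} to a general Kac interaction, and following the coexistence line to the critical point predicted in \cite{Russo}, are natural next steps.

\section{Supplementary Material}

Constants $C$ depend only on $d$ and may change from line to line. We write $\hb$ for the binary entropy, $\Ent$ for Shannon entropy, and $\langle\cdot\rangle$ for Gibbs averages.

\subsection{A. The mean-field model}

On $\{m_x=m\}$ the variable $U_x$ has variance $Nm^2/2$. The bound on a maximum of Gaussians and the estimate $\E\|J^x\|_{\rm op}\le2\sqrt N$ give
\begin{equation}
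0\le e_N(m)\le m\sqrt{\hb(m)},\qquad|e_N(m)-e_N(m')|\le C|m-m'|^{1/2}.
\label{eq:crude}
\end{equation}

We recall the Parisi formula, with overlaps divided by $m$. Fix $b>0$. For a probability measure $\zeta$ on $[0,1]$ put $\gamma(t)=b\,\zeta([0,t])$, and let $\Phi$ solve
\[
\Phi_t+\tfrac12\big(\Phi_{zz}+\gamma\Phi_z^2\big)=0,\qquad\Phi(1,z)=b^{-1}\log(1+e^{bz}).
\]
For $0<m<1$ define
\begin{equation}
\Par(\gamma,\lambda,m)=\Phi(0,\lambda)-m\lambda-\frac m2\int_0^1t\gamma(t)\,dt,\qquad
G_b(m)=\min_{\zeta,\,\lambda\in\mathbb R}\Par(\gamma,\lambda,m).
\end{equation}
Panchenko's theorem (\cite{Pan05}; see \cite[(1.11)--(1.13)]{JS}) states that $G_b(m)$ is the limit of $(bN)^{-1}\E\log\sum e^{bU_x/\sqrt m}$. The sum is over configurations whose density lies in a window shrinking slowly to $m$. Hence $G_b$ is nonincreasing in $b$. Together with \eqref{eq:crude}, the theorem also shows that $e_N\to e$ uniformly and that
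\[
G(m):=e(m)/\sqrt m\quad\text{satisfies}\quad G\le G_b\le G+b^{-1}\log2 .
\]

We use the following standard facts \cite{AC,JT}. They are stated there for $\log\cosh$, to which our terminal condition reduces after a rescaling and the removal of a linear term. The functional $\Par$ is jointly convex in $(\gamma,\lambda)$, and Lipschitz in $\gamma\in L^1$ uniformly in $\lambda$. Let $dX_t=\gamma\Phi_z(t,X_t)dt+dW_t$ with $X_0=\lambda$, and set $M_t=\Phi_z(t,X_t)$ and $Q(t)=\E M_t^2$. Then $M$ is a martingale in $(0,1)$, and
\begin{equation}
Q'=\E\Phi_{zz}^2,\qquad\frac d{dt}\E\Phi_{zz}=-\gamma Q',\qquad
\delta\Phi(0,\lambda)=\frac12\int_0^1Q\,\delta\gamma\,dt,
\label{eq:ito}
\end{equation}
where $\Phi_{zz}$ is evaluated at $(t,X_t)$ and $\delta$ denotes a first variation.

\begin{lemma}\label{le:curv}
Let $(\gamma,\lambda)$ attain $G_b(m)$. Put $\chi=\Phi_{zz}(0,\lambda)$ and $\mu=-\lambda-\frac12\int t\gamma$. Then
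\begin{equation}
m\int_0^1\gamma=\chi,\qquad\chi^2\le m(1-m),\qquad\chi+4\chi^3\le2G_b(m).
\label{eq:chi}
\end{equation}
Moreover, for every $\kappa\ge\chi$ and every $\Delta$,
\begin{equation}
\Par\big(\gamma,\lambda+\Delta/\kappa,m+\Delta\big)\le G_b(m)+\mu\Delta-\frac{\Delta^2}{2\kappa}+\frac{|\Delta|^3}{6m\kappa^3}.
\label{eq:parab}
\end{equation}
\end{lemma}

\begin{proof}
Stationarity in $\lambda$ gives $M_0=m$. By \eqref{eq:ito}, $\zeta$ is supported on the minimizers of $t\mapsto\int_t^1(Q(u)-mu)du$. These are interior points, since $Q(0)=m^2>0$ and $Q(1)<m$. Thus $Q(u)=mu$ on the support of $\zeta$, whose smallest point we call $t_0>0$.

At $t=1$ we have $\E\Phi_{zz}=b(m-Q(1))$. Integrating \eqref{eq:ito} backwards gives
\begin{equation}
\E\Phi_{zz}(t,X_t)=b\int\big(m-Q(t\vee u)\big)\zeta(du).
\label{eq:zz}
\end{equation}
In particular $\chi=bm\int(1-u)\zeta(du)=m\int\gamma$.

Now vary $b$, keeping $\zeta$ and $b\lambda$ fixed. Differentiating the equation for $b\Phi(t,z/b)$ and using \eqref{eq:zz}, we find
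\[
\partial_b(b\Par)=\int_0^1\big(\E\Phi_{zz}+\gamma Q\big)dt-m\int_0^1t\gamma\,dt
=\frac{bm}2\int(1-u^2)\zeta(du)\ge\frac{1+t_0}2\,\chi .
\]
For $b'<b$, the value of $b'\Par$ along this variation is at least $b'G_{b'}(m)\ge b'G_b(m)$, with equality at $b'=b$. Hence $\partial_b(b\Par)\le G_b(m)$, and so $(1+t_0)\chi\le2G_b(m)$.

On $[0,t_0)$ we have $\gamma=0$. Thus $M_{t_0}$ is a function of $W_{t_0}$ with mean $m$, and its covariance with $W_{t_0}$ is $t_0\chi$. By Cauchy--Schwarz,
\[
t_0\chi^2\le\operatorname{Var}M_{t_0}=m(t_0-m).
\]
This gives $t_0\ge m$ and $\chi^2\le m(1-m)$. It also gives $4\chi^2\le t_0$, because $m(t_0-m)\le t_0^2/4$. So \eqref{eq:chi} holds.

Finally, $\Phi_z(0,\cdot)$ is the heat evolution for time $t_0$ of a function with values in $[0,1]$. Hence $|\Phi_{zzz}(0,\cdot)|\le1/t_0\le1/m$, and Taylor's formula gives \eqref{eq:parab}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mf}]
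Add \eqref{eq:parab} for $\pm\Delta$ and let $b\to\infty$. This gives
\begin{equation}
G(m+\Delta)+G(m-\Delta)-2G(m)\le-\frac{\Delta^2}\kappa+\frac{|\Delta|^3}{3m\kappa^3}
\label{eq:second}
\end{equation}
with $\kappa=\sqrt{m(1-m)}$. So $G$ is strictly concave and positive on $(0,1)$. By \eqref{eq:crude}, both $G$ and $e(m)/m=G(m)/\sqrt m$ vanish at $0$ and $1$. In particular $e(m)/m$ has an interior maximizer.

Let $c(g)$ be the real root of $c+4c^3=2g$. By \eqref{eq:chi}, inequality \eqref{eq:second} also holds with $\kappa=c(G(m))$. Hence $G''\le-1/c(G)$ in the sense of distributions. Put $V(g)=\log c(g)+6c(g)^2$, so that $V'=2/c$. Let $g_1=\max G$ and $c_1=c(g_1)$. Integrating $d(G'^2)$ between $m$ and the maximum point of $G$, we obtain, for both one-sided derivatives,
\begin{equation}
G'(m)^2\ge V(g_1)-V(G(m)).
\label{eq:energy}
\end{equation}

\textit{A lower bound on $V(g_1)$.} The two monotone branches of $G$ have total length $1$. By \eqref{eq:energy} and an integration by parts,
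\[
\frac12\le\int_0^{g_1}\frac{dg}{\sqrt{V(g_1)-V(g)}}=c_1\int_0^1\sqrt{\log(1/u)+6c_1^2(1-u^2)}\,du .
\]
Cauchy--Schwarz with weight $\sqrt{1-u}$ gives
\[
\tfrac14\le\tfrac23c_1^2\big(4-4\log2+\tfrac{28}5c_1^2\big).
\]
The right side is below $0.248$ when $c_1^2=0.17$. Therefore $c_1^2>0.17$ and $V(g_1)>0.13$.

\textit{An upper bound on $G$.} Let $\xi$ be a standard Gaussian with density $\varphi$. Write $m=\mathbb P(\xi>z)$, $I(m)=\varphi(z)$ and $w(m)=I(m)/m=\E[\xi\,|\,\xi>z]$. Since $m^2-q^2\le2m(m-q)$, the Sudakov--Fernique inequality compares $U_x$ with $\sqrt m\sum_i\xi_is_{x,i}$, where the $\xi_i$ are independent copies of $\xi$. It gives $G\le I$.

Let $m_0$ correspond to $z=1.08$. Then
\begin{equation}
m_0>0.14,\qquad I(m_0)<0.2227,\qquad w(m_0)<1.591,\qquad c(I(m_0))<0.318 .
\label{eq:num}
\end{equation}

\textit{No maximizer lies in $(0,m_0]$.} At a maximizer $m$ of $G/\sqrt m$, the number $G(m)/(2m)$ is a supergradient of $G$. So either $G(m)=g_1$, or the right derivative lies in $[0,G(m)/(2m)]$. In both cases \eqref{eq:energy} gives
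\[
V(g_1)\le\Theta(m):=w(m)^2/4+V(I(m)).
\]
We have $I'=z$ and $w'=(z-w)/m<0$. Also $w(w-z)\le1$, since $1-w(w-z)=\operatorname{Var}(\xi\,|\,\xi>z)$. For $z\ge1$ this implies $w\le2z$. Using $c(g)\le2g$, we get on $(0,m_0]$
\[
\Theta'=\frac{w(z-w)}{2m}+\frac{2z}{c(I)}\ge-\frac1{2m}+\frac z{mw}\ge0 .
\]
Thus $\Theta(m)\le\Theta(m_0)<0.633-1.145+0.607<0.1$ by \eqref{eq:num}. This contradicts $V(g_1)>0.13$.

\textit{At most one maximizer lies in $(m_0,1)$.} On this interval
\begin{equation}
\frac{G(m)\sqrt{m(1-m)}}{m^2}\le w(m)\sqrt{\frac{1-m}m}<1.591\cdot2.479<4 .
\label{eq:four}
\end{equation}
Between two maximizers, $G/\sqrt m$ would have a local minimum $m$. There $G$ is touched from below by a multiple of the square root. The left side of \eqref{eq:second} is then at least $-\Delta^2G(m)/(4m^2)+O(|\Delta|^3)$. With $\kappa=\sqrt{m(1-m)}$, this contradicts \eqref{eq:four}.
\end{proof}

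We shall also need one order parameter that works for all densities near $m_*$.

\begin{lemma}\label{le:trial}
There is $\theta_0>0$ such that, for every large $b$, some step function $\gamma=b\,\zeta([0,\cdot\,])$ with $\int\gamma\le3$ satisfies
\[
\min_\lambda\Par(\gamma,\lambda,m)\le\psi\sqrt m+1/b\qquad\text{for }|m-m_*|\le\theta_0 .
\]
\end{lemma}

\begin{proof}
Let $m_b$ maximize $G_b(m)-\psi\sqrt m$ on a compact neighbourhood of $m_*$ in $(m_0,1)$. The maximum is at most $b^{-1}\log2$, and $m_b\to m_*$ by Theorem \ref{th:mf}. So for large $b$, the number $\psi/(2\sqrt{m_b})$ is a supergradient of the concave function $G_b$ at $m_b$.

By Danskin's theorem, the supergradients form the convex hull of the slopes $\mu$ of the minimizers $(\gamma,\lambda)$. The minimizers form a convex set on which $\mu$ is linear. Hence one of them has $\mu=\psi/(2\sqrt{m_b})$. Apply \eqref{eq:parab} to it with $\kappa=\sqrt{m_b(1-m_b)}$.

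By \eqref{eq:four}, $1/\sqrt{m(1-m)}$ strictly exceeds $\psi/(4m^{3/2})=-(\psi\sqrt m)''$ at $m=m_*$. So the right side of \eqref{eq:parab} is at most $\psi\sqrt{m_b+\Delta}+b^{-1}\log2$ for $|\Delta|\le2\theta_0$, with $\theta_0$ independent of $b$. By \eqref{eq:chi}, $\int\gamma<2.5$. It remains to approximate $\gamma$ in $L^1$ by a step function.
\end{proof}

\subsection{B. A cell in an arbitrary environment}

From now on $\epsilon$ is small, $N$ and $\beta<\infty$ are large depending on $\epsilon$, and $L\ge16$ is a power of two. The symbol $o(1)$ denotes a quantity whose absolute value tends to zero when we take first $\limsup_{N,\beta\to\infty}$ and then $\epsilon\to0$. This is always \textit{uniform} in $L$ and in all sets, fields and conditionings. We write $o(\epsilon)=\epsilon\,o(1)$. The \textit{window} is the set of fields with $|H+\psi|\le\sqrt\epsilon$.

By Theorem \ref{th:mf} we can choose $\theta=\theta(\epsilon)\to0$ such that $\psi m-e(m)\ge\epsilon^{1/4}$ unless $m\le\theta$ or $|m-m_*|\le\theta$. A cell is \textit{dilute} if $m_x\le\theta$, \textit{dense} if $|m_x-m_*|\le\theta$, and \textit{bad} otherwise.

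A \textit{restricted system} is the model \eqref{eq:H} on a subset of $\T$, with the following changes allowed.
\begin{itemize}
\item The field may vary from cell to cell within the window.
\item Each $U_{xy}$ may be multiplied by $\sqrt{t_{xy}}$, with $t_{xy}\in[0,1]$.
\item Some cells are \textit{pinned}, which means that their densities are prescribed.
\item The spins of pinned cells may feel independent centred Gaussian fields of variance at most $2d\epsilon$.
\end{itemize}
We call $F=\beta^{-1}\log Z$ its free energy, so that larger values are favoured. The symbol $\Eb$ averages over all Gaussian variables acting on a spin of a pinned cell. The other couplings are frozen at arbitrary values.

\begin{lemma}\label{le:cell}
In a restricted system, let $x$ be pinned at density $m$.
\begin{enumerate}
\item[(a)] $\beta\,\Eb\langle m^2-q_x^2\rangle\ge2e(m)-o(1)$. If $m>0$, then $\beta\,\Eb\langle m-q_x\rangle\le2e_N(m)/m\le2\sqrt{\hb(m)}$.
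\item[(b)] If $x$ is bad, pinning it at $0$ instead raises $\Eb F$ by at least $\frac12\epsilon^{1/4}N$.
\item[(c)] If a neighbour $y$ is also pinned, then $\partial\Eb F/\partial t_{xy}\ge0$. This derivative is at most $o(\epsilon)N$ if $x$ is dilute. It is at least $(\psi m_*-o(1))\epsilon N$ if $x$ and $y$ are both dense.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R_x$ be the maximum, over all configurations, of the absolute value of the bond and random-field terms involving $x$. The operator norm bound gives $\Eb R_x\le C\sqrt\epsilon N$. Conditioning on the other cells shows that
\[
\max_{m_x=m}U_x-2R_x-\beta^{-1}N\log2\le\langle U_x\rangle\le\max_{m_x=m}U_x .
\]
Gaussian integration by parts gives $\Eb\langle U_x\rangle=\frac12\beta N\,\Eb\langle m^2-q_x^2\rangle$. Since $m^2-q_x^2\ge m(m-q_x)$, part (a) follows.

An empty cell does not interact. So the value of $\Eb F$ at density $m$ exceeds its value at density $0$ by at most $N[e_N(m)-\psi m+C\sqrt\epsilon+\beta^{-1}\log2]$. This proves (b).

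For (c), the derivative equals $\frac12\epsilon N\beta\,\Eb\langle m_xm_y-q_xq_y\rangle\ge0$. It vanishes if $m_xm_y=0$. Otherwise apply (a) to
\[
\frac{m_y}{2m_x}(m_x^2-q_x^2)+\frac{m_x}{2m_y}(m_y^2-q_y^2)\le m_xm_y-q_xq_y\le m_x(m_y-q_y)+m_y(m_x-q_x).\qedhere
\]
\end{proof}

Say that $X$ has \textit{variance proxy} $v$ if $\E e^{\lambda X}\le e^{\lambda^2v/2}$ for all real $\lambda$. As a function of the Gaussian variables of $k$ cells and bonds, a free energy is Lipschitz with squared constant $CNk$. Subtracting its average over those variables therefore leaves variance proxy $CNk$.

We also use a selection inequality, in the form given in \cite{RZ} for equal proxies. If finitely many variables $X_i$ have variance proxies $v_i$, then every random index $\omega$ satisfies
\begin{equation}
\E X_\omega\le\sqrt{2\,\Ent(\omega)\,\E v_\omega}.
\label{eq:select}
\end{equation}
Indeed, with $\pi_i=\mathbb P(\omega=i)$ we have $\E[\pi_\omega e^{\lambda X_\omega-\lambda^2v_\omega/2}]\le\sum_i\pi_i=1$. Apply Jensen's inequality and optimize in $\lambda$.

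\subsection{C. The pressure to first order in $\epsilon$}

For the unrestricted torus at field $H$, put
\[
p_L(H)=\frac{\E F}{Nn},\qquad\rho_L(H)=p_L'(H)=\E\langle m_x\rangle,\qquad u_L(H)=\frac{\E\langle U_{xy}\rangle}N .
\]
By symmetry these do not depend on the cell or the bond. Let $H_0=-\psi\sqrt{1+2d\epsilon}$.

\begin{lemma}\label{le:press}
We have $p_L\ge0$ and $p_L(H_0)\le o(\epsilon)$. For $H$ in the window, $p_L(H)\ge m_*(H-H_0)-o(\epsilon)$, and a given cell is bad with probability $o(1)$ under $\E\langle\cdot\rangle$.
\end{lemma}

\begin{proof}
\textit{Lower bounds.} The empty configuration gives $p_L\ge0$. Next, pin all cells at $m=\lfloor Nm_*\rfloor/N$. Since $2q_xq_y\le q_x^2+q_y^2$, Sudakov--Fernique compares the interaction with $\sqrt{1+2d\epsilon}\sum_xU_x$. It gives $p_L(H)\ge\sqrt{1+2d\epsilon}\,e_N(m)+Hm$.

\textit{Bad cells.} By \eqref{eq:select}, $\E\langle U_x\rangle\le N\E\langle e_N(m_x)\rangle+C\sqrt{N\log N}$. Writing $F$ as energy plus entropy, we get
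\[
0\le p_L(H)\le\E\langle e(m_x)-\psi m_x\rangle+C\sqrt\epsilon .
\]
So $x$ is bad with probability at most $C\epsilon^{1/4}$.

\textit{Upper bound.} There are $(N+1)^n$ density profiles. By concentration, it suffices to bound $\E F$ with all cells pinned, at a cost $Cn\sqrt{N\log N}$. Using Lemma \ref{le:cell}, we empty the bad cells and remove all bonds touching dilute cells, at a cost $o(\epsilon)Nn$. By \eqref{eq:crude}, an isolated dilute cell contributes at most $\beta^{-1}N\log2$. Let $D$ be the set of dense cells and $U_D$ their total interaction. It remains to prove
\begin{equation}
\E\max U_D\le N\psi\sqrt{1+2d\epsilon}\sum_{x\in D}m_x+o(\epsilon)Nn .
\label{eq:goal}
\end{equation}

Let $K$ be the identity plus $\epsilon$ times the adjacency matrix of $D$. It is positive definite, and $U_D$ has covariance $\frac N2\,\bm q\cdot K\bm q$. Put $\bm v=K\bm m$, so that $v_x=m_*+o(1)$. Take $\gamma$ from Lemma \ref{le:trial} with $b=\epsilon^{-2}$. For $g\ge0$ define
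\[
\tau_x(g)=\operatorname{Leb}\{t\in[0,1]:\gamma(t)\le g\sqrt{v_x}\},\qquad r_x(g)=v_x\tau_x(g).
\]

We apply Guerra's interpolation \cite{Guerra} in its multi-species form \cite{BCMT}, at an auxiliary inverse temperature $\beta'>b/\min_x\sqrt{v_x}$. Take a Ruelle cascade whose parameters are the jump points of the functions $u\mapsto r_x(\beta'u)$ on $(0,1)$. On its leaves $\alpha$ take independent Gaussian fields $z_{x,i}(\alpha)$, whose covariances at successive levels are the successive values of $r_x(\beta'\,\cdot)$. In particular their variance is $v_x$. Let $\phi(t)$ be the mean free energy of
\[
\sqrt t\,U_D+\sqrt{1-t}\sum_{x,i}z_{x,i}(\alpha)s_{x,i},
\]
with $\alpha$ summed against the cascade weights.

By the invariance of the cascade \cite{PanBook}, the vector of covariances of the fields at two sampled leaves has the law of $\bm r(g)$, with $g$ uniform on $[0,\beta']$. Integration by parts and the inequality $\frac12\bm q\cdot K\bm q-\bm r\cdot\bm q\ge-\frac12\bm r\cdot K^{-1}\bm r$ give
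\[
\phi'(t)\le-\frac N4\int_0^\infty\big[\bm v\cdot K^{-1}\bm v-\bm r(g)\cdot K^{-1}\bm r(g)\big]dg .
\]
At $t=0$, release the pinning using Lagrange multipliers $\sqrt{v_x}\lambda_x$. The cascade recursion factorizes over spins. For the cell $x$ it is the equation for $\Phi$, with $\beta'\sqrt{v_x}>b$ in place of $b$ in the terminal condition. That replacement only lowers $\Phi$. Hence
\[
\phi(0)\le N\sum_x\sqrt{v_x}\,\big[\Phi(0,\lambda_x)-m_x\lambda_x\big].
\]

The symmetric matrix $\Omega_{xy}=v_x(K^{-1})_{xy}v_y$ has row sums $v_xm_x$, and $\sum_{y\ne x}|\Omega_{xy}|\le C\epsilon$. The integrand in the bound for $\phi'$ equals
\[
\sum_xv_xm_x(1-\tau_x^2)+\frac12\sum_{x\ne y}\Omega_{xy}(\tau_x-\tau_y)^2 .
\]
We have $\int(1-\tau_x^2)dg=2v_x^{-1/2}\int t\gamma$. Since $\tau_x$ and $\tau_y$ are ordered, we also have
\[
\int(\tau_x-\tau_y)^2dg\le\int|\tau_x-\tau_y|\,dg=\big|v_x^{-1/2}-v_y^{-1/2}\big|\int\gamma=o(1).
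\]
Choosing the $\lambda_x$ optimally and using Lemma \ref{le:trial}, we obtain
\[
\E\max U_D\le\phi(1)\le N\sum_x\sqrt{v_x}\,\Par(\gamma,\lambda_x,m_x)+o(\epsilon)Nn\le N\psi\sum_x\sqrt{v_xm_x}+o(\epsilon)Nn .
\]
Finally $\sum v_x\le(1+2d\epsilon)\sum m_x$, so Cauchy--Schwarz gives \eqref{eq:goal}.
\end{proof}

\begin{lemma}\label{le:link}
Fix $\delta\in(0,1/4)$. If $\delta m_*\le\rho_L(H)\le(1-\delta)m_*$, then
\[
H=H_0+o(\epsilon),\qquad u_L(H)\le2\epsilon\psi\rho_L(H)+o(\epsilon).
\]
\end{lemma}

\begin{proof}
Fix $\kappa\in(0,1)$. Lemma \ref{le:press} and convexity give $\rho_L(H_0-\kappa\epsilon)\le o(1)$ and $\rho_L(H_0+\kappa\epsilon)\ge m_*-o(1)$. This proves the first claim.

The function $p_L$ is jointly convex in $(H,\sqrt\epsilon)$. Compare the given point with $\epsilon'=(1+\kappa)^2\epsilon$ and $H'=-\psi\sqrt{1+2d\epsilon'}$, where $p_L$ is at most $o(\epsilon)$. Since $p_L(H)\ge0$,
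\[
o(\epsilon)\ge(H'-H)\rho_L(H)+\kappa d\,u_L(H).
\]
Here $H-H'\le\psi d\epsilon(2\kappa+\kappa^2)+o(\epsilon)$. Divide by $\kappa d$, and recall that $\kappa$ is arbitrary.
\end{proof}

\subsection{D. The surface tension}

The function $\rho_L$ increases continuously from $0$ to $1$. Define $H^-<H_L<H^+$ by
\[
\rho_L(H^-)=\delta m_*,\qquad\rho_L(H_L)=m_*/2,\qquad\rho_L(H^+)=(1-\delta)m_* .
\]
All three fields are $H_0+o(\epsilon)$. The number $\delta$ will be fixed below, and the constants $C$ in Lemma \ref{le:fill} do not depend on it. Let $F^\pm$ be the free energy of the torus at $H^\pm$, and put $f^\pm=\E F^\pm/n$.

For $B\subset\T$, let $\Lambda=\Lambda(B)$ be the set of endpoints of the bonds in $\partial B$. Let $\mathcal J_B$ be the collection of couplings that involve only cells of $B\setminus\Lambda$. Put
\[
Y^\pm(B)=\E[F^\pm\,|\,\mathcal J_B]-\E F^\pm .
\]
Let $F_B^{\pm,\bm m}$ be the free energy of the model on $B$ at field $H^\pm$, with the cells of $\Lambda\cap B$ pinned at $\bm m$. Then $\Eb F_B^{\pm,\bm m}$ is a function of $\mathcal J_B$.

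\begin{lemma}\label{le:fill}
For every $B$ and $\bm m$,
\begin{align}
\Eb F_B^{-,\bm m}&\le|B|f^-+Y^-(B)+\big(C\delta+o(1)\big)\epsilon N|\partial B|,\label{eq:gas}\\
\Eb F_B^{+,\bm m}&\le|B|f^++Y^+(B)-\big(2\sigma-C\delta-o(1)\big)\epsilon N|\partial B|+C\epsilon Nk(\bm m),\label{eq:dense}
\end{align}
where $\sigma=\psi m_*^2/8$ and $k(\bm m)$ is the number of pinned cells that are not dense.
\end{lemma}

\begin{proof}
Put $R=\T\setminus B$.

\textit{Step 1: cutting out a piece of an equilibrium state.} In an auxiliary experiment, draw fresh couplings $\bm J$ on the torus. Then draw $\bm s$ from the Gibbs measure at $H^\pm$. The joint law is translation invariant. Shearer's inequality \cite{CGFS}, applied to the translates of $R$, gives $\Ent(\bm s_R|\bm J)\ge|R|\,\Ent(\bm s|\bm J)/n$. The set $R$ contains $d|R|-|\partial B|/2$ bonds. So, with $\mathcal H_R$ the Hamiltonian on $R$,
\begin{equation}
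-\E\,\mathcal H_R(\bm s_R)+\beta^{-1}\Ent(\bm s_R|\bm J)\ge|R|f^\pm-\tfrac12Nu_L(H^\pm)|\partial B| .
\label{eq:shearer}
\end{equation}
By the Gibbs variational principle, the left side is at most the mean free energy $\E F_R^\pm$ on $R$.

Restrict the torus partition function to the pinning $\bm m$, and apply Jensen's inequality to the couplings on $\partial B$. This gives
\[
nf^-+Y^-(B)\ge\Eb F_B^{-,\bm m}+\E F_R^- .
\]
Together with \eqref{eq:shearer} and Lemma \ref{le:link}, this proves \eqref{eq:gas}.

\textit{Step 2: the gain from a boundary field.} We now work at $H^+$, and write the bonds of $\partial B$ as $xy$ with $y\in R$. Put $a=m_*/2$. Let $\widetilde F_R^{\bm m'}$ be the free energy on $R$, with $\Lambda\cap R$ pinned at $\bm m'$, after adding to $-\mathcal H_R$ the term
\begin{equation}
a\sqrt\epsilon\sum_{xy\in\partial B}\bm g^{xy}\cdot\bm s_y .
\label{eq:field}
\end{equation}
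Here the $\bm g^{xy}$ are standard Gaussian vectors, independent of each other and of the couplings in $R$.

In the auxiliary experiment we may take $g^{xy}_j=N^{-1/2}\sum_iJ^{xy}_{ij}$. Gaussian integration by parts and \eqref{eq:bool} give
\[
\E\big[J^{xy}_{ij}s_{x,i}s_{y,j}\big]\le\E\big[J^{xy}_{ij}s_{x,i}\big]+\E\big[J^{xy}_{ij}s_{y,j}\big].
\]
After summing over $i,j$, the two terms on the right are equal, by the reflection of the torus that exchanges $x$ and $y$. Hence
\[
\sqrt\epsilon\,\E[\bm g^{xy}\cdot\bm s_y]\ge\tfrac12Nu_L(H^+).
\]

Let $\omega'=(m_y)_{y\in\Lambda\cap R}$ be the sampled densities, so that $\Ent(\omega')\le|\partial B|\log(N+1)$. Apply the variational principle conditionally on $(\bm J,\omega')$. With \eqref{eq:shearer}, it gives
\[
\E\widetilde F_R^{\omega'}\ge|R|f^+-\tfrac12(1-a)Nu_L(H^+)|\partial B|-\beta^{-1}\Ent(\omega').
\]
For each fixed $\bm m'$, the variable $\widetilde F_R^{\bm m'}-\Eb\widetilde F_R^{\bm m'}$ has variance proxy $CN|\partial B|$. By \eqref{eq:select} and Lemma \ref{le:link},
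\begin{equation}
\E\Big[\big(\Eb\widetilde F_R^{\bm m'}\big)\big|_{\bm m'=\omega'}\Big]\ge|R|f^+-\big((1-a)\psi m_*+o(1)\big)\epsilon N|\partial B| .
\label{eq:filler}
\end{equation}
Bad cells have probability $o(1)$, and $\rho_L(H^+)=(1-\delta)m_*$. Hence $\E k(\omega')\le(\delta+o(1))|\partial B|$.

\textit{Step 3: joining the pieces.} Pin $\Lambda$ at $(\bm m,\bm m')$. On the torus, multiply the bonds of $\partial B$ by $\sqrt t$. Add $\sqrt{1-t}$ times \eqref{eq:field}, now with vectors $\bm g^{xy}$ independent of all couplings. This is a restricted system, and at $t=0$ it splits into $B$ and $R$.

The field attached to $xy$ contributes $-\frac12a^2\epsilon N\beta\,\Eb\langle m_y-q_y\rangle$ to the $t$-derivative of $\Eb F$. By Lemma \ref{le:cell}(a) and (c), the total contribution of $xy$ is at least $(\psi m_*-a^2\psi-o(1))\epsilon N$ if both cells are dense. It is at least $-C\epsilon N$ in all cases. Releasing the pinning at $t=1$, we get
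\[
\E[F^+|\mathcal J_B,\mathcal J_R]\ge\Eb F_B^{+,\bm m}+\Eb\widetilde F_R^{\bm m'}
+\big(\psi m_*-a^2\psi-o(1)\big)\epsilon N|\partial B|-C\epsilon N\big(k(\bm m)+k(\bm m')\big).
\]

This holds for every value of $(\mathcal J_B,\mathcal J_R,\bm m')$. Keep $\mathcal J_B$ fixed, and average $(\mathcal J_R,\bm m')$ over the law of $(\mathcal J_R,\omega')$ in the auxiliary experiment. The left side does not depend on $\bm m'$, so it averages to $nf^++Y^+(B)$. Now use \eqref{eq:filler} and the identity
\[
\psi m_*-a^2\psi-(1-a)\psi m_*=\psi a(m_*-a)=2\sigma
\]
to obtain \eqref{eq:dense}.
\end{proof}

Fix $\delta=\delta(d)$ so that the two terms $C\delta$ in Lemma \ref{le:fill} sum to at most $\sigma/2$. Averaging \eqref{eq:dense} then gives \eqref{eq:tension} at the field $H^+$.

A \textit{label} $i=(B,\bm m)$ is a set $B$ together with a pinning of $\Lambda(B)$, such that $m_x>m_*/2$ on $\Lambda\cap B$ and $m_x\le m_*/2$ on $\Lambda\setminus B$. Let $F^i$ be the free energy of the torus with this pinning, with field $H^+$ on $B$ and field $H^-$ on $B^c$.

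\begin{lemma}\label{le:label}
For every label,
\[
\Eb F^i\le|B|f^++|B^c|f^-+Y^+(B)+Y^-(B^c)-\sigma\epsilon N|\partial B| .
\]
\end{lemma}

\begin{proof}
Suppose $k$ pinned cells are bad. Emptying them raises $\Eb F^i$ by at least $\frac12\epsilon^{1/4}Nk$. After this, all cells of $\Lambda\setminus B$ are dilute, and at most $k$ cells of $\Lambda\cap B$ are not dense. By Lemma \ref{le:cell}(c), removing the bonds of $\partial B$ costs at most $o(\epsilon)N|\partial B|$. Apply \eqref{eq:dense} to $B$ and \eqref{eq:gas} to $B^c$, and use $C\epsilon\le\frac12\epsilon^{1/4}$.
\end{proof}

\subsection{E. Contours}

Let $d\ge3$. Draw $\bm J$, and then draw $\bm s$ from the Gibbs measure at $H_L$. In this part $\E$ averages over both. Put $B_1=\{x:m_x>m_*/2\}$. By Lemma \ref{le:press},
\begin{equation}
\E\,|m_x-m_*\mathbf 1_{B_1}(x)|=o(1).
\label{eq:twopeaks}
\end{equation}

Call two bonds adjacent if they have endpoints at sup-distance at most one. A \textit{contour} is a connected component of $\partial B_1$. Its diameter is the sup-diameter of its set of endpoints.

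Let $\ell\le L/4$ be a power of two. A contour $\Gamma$ contains an even number of bonds of each unit square. If its diameter is less than $\ell$, it lifts to $\mathbb Z^d$. It is then the boundary of a set $\operatorname{int}\Gamma$ contained in its bounding box. Moving from a point of $\operatorname{int}\Gamma$ along the first axis, one meets $\Gamma$ within $\ell$ steps. So $|\operatorname{int}\Gamma|\le\ell|\Gamma|$. If another contour has an endpoint in $\operatorname{int}\Gamma$, then by connectedness all its endpoints lie there, and its diameter is also less than $\ell$.

Let $B_\ell$ be the symmetric difference of $B_1$ and the interiors of all contours of diameter less than $\ell$. The preceding remarks give three facts.
\begin{enumerate}
\item[(i)] $\partial B_\ell$ is the union of the contours of diameter at least $\ell$.
\item[(ii)] $B_\ell$ and $B_1$ agree on $\Lambda(B_\ell)$.
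\item[(iii)] $|B_\ell\triangle B_{2\ell}|\le2\ell\,|\partial B_\ell|$ when $2\ell\le L/4$.
\end{enumerate}

\begin{lemma}\label{le:chain}
Let $B=B_\ell$ and $\Sigma=\E|\partial B|+n\ell^{-3/2}$. Then
\[
\Ent(B)\le C\Sigma,\qquad\E\big[Y^+(B)+Y^-(B^c)\big]\le C\sqrt N\,\Sigma .
\]
\end{lemma}

\begin{proof}
All scales $r$ below are powers of two, and all cubes are dyadic.

\textit{Locating the contours.} For $r\le\ell$, let $\mathcal D_r$ be the set of cubes of side $r$ that meet $\Lambda(B)$. A contour $\Gamma\subset\partial B$ has at least $\ell/C$ bonds. A walk around a spanning tree shows that it meets at most $C|\Gamma|/r$ cubes. Thus $\E|\mathcal D_r|\le C\Sigma/r$.

We have $\Ent(\mathcal D_\ell)\le n\ell^{-d}\le\Sigma/\ell$. For $r<\ell$ we have $\Ent(\mathcal D_r|\mathcal D_{2r})\le2^d\E|\mathcal D_{2r}|$. Summing over scales,
\begin{equation}
\Ent(\mathcal D_r)\le C\Sigma/r\qquad(r\le\ell).
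\label{eq:D}
\end{equation}

\textit{Coarse-graining.} For $r\le L$, let $B^{(r)}$ be the union of the cubes of side $r$ that are more than half filled by $B$. Let $P_r$ be the set of pairs of cubes sharing a face, exactly one of which lies in $B^{(r)}$.

In a box with sides between $r$ and $2r$, the discrete isoperimetric inequality bounds the smaller of the volumes of $B$ and $B^c$ by $Cr$ times the number of bonds of $\partial B$ in the box. Hence
\begin{equation}
|B\triangle B^{(r)}|\le Cr|\partial B|,\qquad|P_r|\le Cr^{1-d}|\partial B|\le Cr^{-2}|\partial B| .
\label{eq:iso}
\end{equation}

For random finite sets $P\subset T$ and any $0<w\le1$,
\[
\Ent(P|T)\le\E|P|\log(1/w)+w\,\E|T| .
\]
This follows by comparison with the law $w^{|P|}(1+w)^{-|T|}$. We apply it to $P_r$ in two cases.

If $r^2\le\ell$, let $T$ consist of the pairs with a member inside a cube of $\mathcal D_{r^2}$, and take $w=r^{-d}$. Then $\E|T|\le Cr^{d-2}\Sigma$, and $\Ent(T)\le C\Sigma r^{-2}$ by \eqref{eq:D}.

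If $r^2>\ell$, let $T$ consist of all pairs, and take $w=r^{-5}$. Then $T$ is deterministic and $|T|\le dn\le d\Sigma r^3$.

The set $B^{(r)}$ is determined by $P_r$ and one bit. So in both cases
\begin{equation}
\Ent(B^{(r)})\le C\Sigma r^{-2}\log(2r)+1 .
\label{eq:ent}
\end{equation}
Note that $\Sigma\ge L^{d-3/2}\ge\sqrt n\ge L$. Taking $r=1$ proves the first claim.

\textit{Chaining.} For deterministic sets $B'$ and $B''$, the collections $\mathcal J_{B'}$ and $\mathcal J_{B''}$ differ in at most $C|B'\triangle B''|$ cells and bonds. Compare each conditional expectation with the one given the common couplings. This shows that $Y^\pm(B')-Y^\pm(B'')$ has variance proxy $CN|B'\triangle B''|$.

Apply \eqref{eq:select} with the index $(B^{(r)},B^{(2r)})$ for each $r<L$. Apply it once more with the index $B^{(L)}\in\{\emptyset,\T\}$. By \eqref{eq:iso} and \eqref{eq:ent},
\[
\E Y^+(B)\le C\sqrt{Nn}+C\sum_{r<L}\sqrt{Nr\Sigma\,\big(\Sigma r^{-2}\log(2r)+1\big)}
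\le C\sqrt N\big(\sqrt n+\Sigma+\sqrt{L\Sigma}\big)\le C\sqrt N\,\Sigma .
\]
The same argument, applied to complements, bounds $\E Y^-(B^c)$.
\end{proof}

\begin{lemma}\label{le:allnone}
The total density $\bar m=n^{-1}\sum_xm_x$ satisfies $\E\operatorname{dist}(\bar m,\{0,m_*\})=o(1)$.
\end{lemma}

\begin{proof}
Let $B=B_\ell$. By (ii), $\omega=(B,(m_x)_{x\in\Lambda(B)})$ is a label. By Lemma \ref{le:chain}, $\Ent(\omega)\le C\Sigma\log N$. The variational principle, applied conditionally on $(\bm J,\omega)$, gives
\[
Nn\,p_L(H_L)+N(H^+-H_L)\,\E\sum_{x\in B}m_x-N(H_L-H^-)\,\E\sum_{x\notin B}m_x\le\E F^\omega+\beta^{-1}\Ent(\omega).
\]

For a fixed label $i$, the variable $F^i-\Eb F^i$ has variance proxy $CN|\partial B|$. By \eqref{eq:select}, replacing $F^\omega$ by $(\Eb F^i)|_{i=\omega}$ costs at most $C\Sigma\sqrt{N\log N}$. We then apply Lemmas \ref{le:label} and \ref{le:chain}, and the convexity bounds
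\[
f^\pm\le Np_L(H_L)+N(H^\pm-H_L)\rho_L(H^\pm).
\]
The terms containing $p_L(H_L)$ cancel exactly, and we are left with
\begin{equation}
\sigma\epsilon\,\E|\partial B|+(H^+-H_L)\,\E\sum_{x\in B}\big(m_x-(1-\delta)m_*\big)
+(H_L-H^-)\,\E\sum_{x\notin B}\big(\delta m_*-m_x\big)\le C\Sigma\sqrt{\frac{\log N}N}.
\label{eq:master}
\end{equation}

We prove by induction on $\ell$ that
\begin{equation}
\E\sum_x|m_x-m_*\mathbf 1_{B_\ell}(x)|\le\delta m_*n/4 .
\label{eq:ind}
\end{equation}
For $\ell=1$ this follows from \eqref{eq:twopeaks}. Suppose it holds at scale $\ell$. Since $\E\bar m=m_*/2$, both $\E|B_\ell|$ and $\E|B_\ell^c|$ are at least $n/4$. So both expected sums in \eqref{eq:master} are nonnegative. For large $N$ we can absorb $\E|\partial B_\ell|$ into the left side, which gives
\begin{equation}
\E|\partial B_\ell|\le\nu\,n\,\ell^{-3/2},\qquad\nu=C\epsilon^{-1}\sqrt{\log N/N}=o(1).
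\label{eq:decay}
\end{equation}
If \eqref{eq:ind} holds at all scales up to $\ell\le L/8$, then (iii) and \eqref{eq:decay} give
\[
\E|B_1\triangle B_{2\ell}|\le2\nu n\sum_{j\ge0}2^{-j/2}\le7\nu n .
\]
With \eqref{eq:twopeaks}, the left side of \eqref{eq:ind} at scale $2\ell$ is at most $o(1)n$, uniformly in $\ell$. This closes the induction.

Now take $\ell=L/4$. By \eqref{eq:decay} and \eqref{eq:iso} with $r=L$,
\[
\E\min(|B_\ell|,|B_\ell^c|)\le C\nu nL^{-1/2}.
\]
We have also shown that $\E\big|\bar m-m_*|B_\ell|/n\big|=o(1)$. The lemma follows.
\end{proof}

\subsection{F. The thermodynamic limit}

\begin{proof}[Proof of Theorem \ref{th:main}]
Choose $\epsilon$ small, and then $N$ and $\beta<\infty$ large. By Lemma \ref{le:allnone} and $\E\bar m=m_*/2$, for every dyadic $L\ge16$ we have at the field $H_L$
\begin{equation}
\mathbb P(\bar m\le\eta)\ge\tfrac13,\qquad\mathbb P(\bar m\ge m_*-\eta)\ge\tfrac13 .
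\label{eq:third}
\end{equation}
By Lemma \ref{le:link}, $|H_L-H_0|\le\eta\epsilon$. Now keep $\epsilon$, $N$ and $\beta$ fixed, and let $H_L\to H_c$ along a subsequence.

Suppose that $\rho_+(H_c)<m_*-\eta$. Then some $\kappa>0$ satisfies $p(H_c+\kappa)-p(H_c)<\kappa(m_*-\eta)$. By Markov's inequality,
\[
\langle\mathbf 1_{\bar m\ge m_*-\eta}\rangle\le\exp\beta\big[F(H_L+\kappa)-F(H_L)-\kappa(m_*-\eta)Nn\big].
\]
The function $F(H)/(Nn)$ is $1$-Lipschitz and converges to $p(H)$ in probability. So the right side tends to zero in probability, which contradicts \eqref{eq:third}. The same argument with $-\kappa$ gives $\rho_-(H_c)\le\eta$.

Since bad cells are rare, $p$ is $(m_*+\eta)$-Lipschitz on the window. The field $H_c$ lies in its interior, so $\rho_+(H_c)\le m_*+\eta$. This proves \eqref{eq:main} for finite $\beta$.

For $\beta=\infty$, take a limit point of $H_c$ as $\beta\to\infty$. The convergence of $p$ is uniform. Hence $\eta$ and $m_*-\eta$ remain subgradients at the limit point, and the Lipschitz bound persists.

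Finally we construct the Gibbs states, for $\beta<\infty$. Take fields $H_k\downarrow H_c$ at which $p$ is differentiable. Take sizes $L_k\to\infty$ with $\rho_{L_k}(H_k)\to\rho_+(H_c)$. A weak limit of the joint laws of $(\bm J,\bm s)$ is translation invariant. The Gibbs specification is local and continuous in $(\bm J,H)$, so the conditional law of $\bm s$ given $\bm J$ is almost surely a Gibbs state at $H_c$. By the ergodic theorem for $\bm J$, the spatial average of $\langle m_x\rangle$ in this state equals $\rho_+(H_c)$ almost surely. Fields $H_k\uparrow H_c$ give the other state.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:AW}]
We use the Aizenman--Wehr theorem in the following form (\cite{AW}; see also \cite[Secs.~1--2]{DHP}). Let $d\le2$. To a bounded, translation-invariant, finite-range interaction add $-\sum_x\bm\xi_x\cdot\bm\phi_x(\bm s)$. Here the $\bm\xi_x$ are independent standard Gaussian vectors, and the $\bm\phi_x$ are the translates of a bounded local vector observable. Then, almost surely, the spatial average of $\langle\bm\phi_x\rangle$ is the same in all Gibbs states.

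The model \eqref{eq:H} has this form. Because of the diagonal couplings $J^x_{ii}$, the components of $\bm\phi_x$ include $s_{x,i}^2/\sqrt{2N}=s_{x,i}/\sqrt{2N}$. So all Gibbs states have the same mean density. The construction at the end of the preceding proof works for any dimension and any parameters, and gives states of densities $\rho_\pm(H)$. Hence $\rho_-(H)=\rho_+(H)$.
\end{proof}

\end{document}
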